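# Noise Ceilings for Information Elicitation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-free evaluation of language models scores a prompt by the $f$-mutual information between its output and the outputs of other prompts. In classical reliability theory, agreement has a noise ceiling: it is bounded in terms of how well each measurement agrees with its own replicate. We ask which $f$-mutual informations have a ceiling of any form. Shannon and total variation information have none. Every symmetric table of positive scores below the trivial maximum, replicate entries included, is attained exactly. Among all $f$ with $f(t)=o(t^3)$, a ceiling exists if and only if $f(t)=\Theta(t^2)$. Rényi information of order $\alpha\ge1$ has a ceiling if and only if $\alpha$ is an integer larger than one. For $2\le\alpha\le7/2$, self-agreement of order $\alpha$ bounds cross-agreement of exactly the orders up to $\lfloor\alpha\rfloor$, so order 2.99 gives no bound on order 2.01. Finally, we determine the asymptotic region of Shannon scores for two prompts on an $M$-bit input. Two prompts with vanishing self-agreement can share $M/4$ bits, and no more.

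## 1. Introduction

When reference answers are unavailable, model outputs can be judged by how much information they share. Anonymous (n.d.) pays agents the $f$-mutual information between their reports and implements the Shannon case with a Difference of Entropies (DoE) estimator. The premise is that two honest outputs share more information than an honest output shares with a manipulated one. That paper proves the weak inequality when the manipulation post-processes the honest output.

Its translation experiment uses a different kind of manipulation. Each condition is a separate *prompt* applied to the same input. Data processing does not compare such conditions, and the premise cannot hold for all of them, since a prompt may simply copy the input. A much weaker principle still looks plausible. If two prompts are each so erratic that independent runs share almost nothing, they should not share much with each other. We ask for which $f$ this principle holds, in any quantitative form. Our results are the following.

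- We prove a dichotomy. Either self-agreement bounds cross-agreement, or the table of scores obeys no constraint beyond its range.
- We decide which case holds for every $f$ of subcubic growth and for every power $t^\alpha$ with $\alpha>1$.
- We allow self-agreement and cross-agreement to be measured by different divergences. Up to Rényi order $7/2$, the fractional part of the order gives no additional control.
- We find the exact asymptotic trade-off between Shannon self-agreement, cross-agreement and the entropy of the input.

These results concern exact scores, so more tasks or better log-probabilities do not change them.

## 2. Background and Related Work

**Information Elicitation:** Kong & Schoenebeck (2019) introduced $f$-mutual information payments and derived their incentives from data processing. The DoE estimator is due to McAllester & Stratos (2020). Anonymous (n.d.) and Robertson & Koyejo (2026) apply these ideas to language models, and the latter favor total variation.

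**Reliability:** By the attenuation formula of Spearman (1904), the correlation between two noisy measurements is at most the geometric mean of their test-retest correlations. This is the model for our question.

**Mutual Information Matrices:** Jakobsen (2013) showed that a matrix of pairwise Shannon informations need not be positive semidefinite (PSD). The closest work to ours is Robertson (2026), which characterizes the $f$ for which such matrices are always PSD. Up to a linear term, they are the power series in $t-1$ with nonnegative coefficients. We reuse two ideas found there: the replica identity for integer powers, and the obstruction given by a negative Taylor coefficient. The second goes back to Horn (1969) and FitzGerald & Horn (1977).

**Tools:** Amplifying a small violation by products is familiar from the Hardy–Littlewood majorant problem (Bachelis, 1973; Green & Ruzsa, 2004). Our row and column prompts are a nonsymmetric form of the key distribution scheme of Blom (1984). The other two geometries we use are classical (Brouwer et al., 1989). Conditionally independent copies are a standard source of entropy inequalities (Zhang & Yeung, 1998).

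**Contribution:** Positive semidefiniteness gives one particular ceiling, the Cauchy–Schwarz inequality. Its failure leaves open whether a weaker bound survives, with a large constant, a nonlinear dependence, or a change of divergence. We address all such bounds together. In the ranges we cover, the answer depends on the growth of $f$ at infinity rather than on its Taylor coefficients.

## 3. Agreement Between Prompts

### 3.1. Notation and Setting

A task has a random input $W$. A *prompt* is a channel from $W$ to an output. For two prompts, $X,X'$ denote two runs of the first and $Y,Y'$ two runs of the second, all on the same input.

For a pair of outputs, let $P$ be their joint law, $Q$ the product of their marginals, and $r=P/Q$. Then

$$I_f(X;Y)=\mathbb E_Q f(r).$$

We call $I_f(X;X')$ and $I_f(Y;Y')$ the *self-agreements* and $I_f(X;Y)$ the *cross-agreement*. We write $I$ for Shannon information in bits, which is the expected DoE score under exact log-probabilities. We write $g\lesssim g'$ if $g(t)=O(g'(t))$ as $t\to\infty$.

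### 3.2. Agreement Tables

The *table* of $m$ prompts is the symmetric matrix

$$T_{ij}=I_f(X_i;X_j'),$$

where $X_i$ and $X_j'$ are separate runs of prompts $i$ and $j$. The mechanism pays $T_{ij}$ to two agents who choose these prompts. The diagonal records self-agreement, not the information between an output and itself.

## 4. Theoretical Analysis

### 4.1. Basic Results

We work under two assumptions.

**Assumption 4.1.** Inputs and outputs take finitely many values, and all runs are independent given the input.

**Assumption 4.2.** A *generator* $f:[0,\infty)\to\mathbb R$ is continuous, convex and not affine, with $f(1)=0$.

Subtracting a supporting line at $1$ does not change $I_f$. We therefore take $f\ge0$, which makes $f$ nondecreasing on $[1,\infty)$. Define

$$\varphi_f(t)=f(0)+\frac{f(t)-f(0)}{t}\quad(t\ge1),\qquad f_{\max}=\lim_{t\to\infty}\varphi_f(t)\in(0,\infty].$$

The function $\varphi_f$ is nondecreasing. For integer $t$, it is the $f$-information between two identical uniform $t$-ary symbols. Convexity gives $f(t)\le f(0)+(f_{\max}-f(0))t$, so $f_{\max}$ is the supremum of $I_f$.

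**Definition 4.3.** For generators $f,h$ and $s>0$, let

$$C_{f,h}(s)=\sup\{I_h(X;Y): I_f(X;X')\le s,\ I_f(Y;Y')\le s\},$$

where the supremum is over all inputs and pairs of prompts.

- $f$ *caps* $h$ if $C_{f,h}(s)<h_{\max}$ for some $s>0$.
- $I_f$ *has a ceiling* if $f$ caps itself.
- $I_f$ is *unconstrained* if every symmetric matrix, of any size, with entries in $(0,f_{\max})$ is a table.

Having a ceiling is a weak requirement. Its failure nevertheless has a strong consequence.

**Theorem 4.4.** *For every generator $f$, exactly one of the following holds: $I_f$ has a ceiling, or $I_f$ is unconstrained.*

In the second case, every symmetric two-player common-payoff game with payoffs in $(0,f_{\max})$ is the mechanism's prompt-selection game for some task. All proofs are in Appendix B.

### 4.2. Limits of Self-Agreement

Our main theorem says that, in a wide range, a cap exists only when an integer power lies between the two generators.

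**Theorem 4.5.** *If $h\lesssim t^n\lesssim f$ for some integer $n\ge2$, then $f$ caps $h$. The converse holds, for every $h$, in each of these cases:*

1. $\liminf_{t\to\infty}f(t)/t^2=0$;
2. $f(t)=o(t^3)$;
3. $t^3\lesssim f\lesssim t^{7/2}$.

*In particular, if $f(t)=o(t^3)$, then $I_f$ has a ceiling when $f(t)=\Theta(t^2)$ and is unconstrained otherwise.*

Thus Shannon, total variation, Hellinger and Jensen–Shannon information are unconstrained, while $\chi^2$-information has a ceiling. Faster growth can destroy the ceiling: a generator growing like $t^2\log\log t$ is unconstrained again. Smoothness is not needed, since $(t-1)^2+|t-1|$ has a ceiling.

For a single generator we can treat every non-integer growth exponent.

**Theorem 4.6.** *If $\log f(t)/\log t\to\alpha$ for a non-integer $\alpha>1$, then $I_f$ is unconstrained.*

Let $R_\alpha=(\alpha-1)^{-1}\log_2\mathbb E_Q r^\alpha$ be the Rényi divergence of $P$ from $Q$, with $R_1=I$. Say that order $\alpha$ *bounds* order $\beta$ if, for some $s>0$, $R_\beta(X;Y)$ is bounded over all pairs of prompts whose $R_\alpha$ self-agreements are at most $s$.

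**Corollary 4.7.** *Let $\alpha,\beta\ge1$.*

1. *Order $\alpha$ bounds itself if and only if $\alpha\in\{2,3,4,\dots\}$.*
2. *If $\alpha<2$, it bounds no order $\beta$.*
3. *If $2\le\alpha\le7/2$, it bounds order $\beta$ if and only if $\beta\le\lfloor\alpha\rfloor$.*

### 4.3. Scaling Law for M-Bit Inputs

Shannon information regains a bound once the entropy of the input is fixed.

**Theorem 4.8.** *Let $M=H(W)>0$, $s_1=I(X;X')$, $s_2=I(Y;Y')$ and $c=I(X;Y)$. Then $0\le s_1,s_2\le M$ and*

$$\max\{0,\ s_1+s_2-M\}\ \le\ c\ \le\ \frac{M+s_1+s_2+\min\{s_1,s_2\}}4 .$$

*These inequalities describe exactly the closure of the set of attainable triples $(s_1,s_2,c)/M$.*

Agreement above a quarter of the input entropy therefore certifies some self-agreement. Asymptotically, agreement up to that level certifies none.

## 5. A Worked Example

### 5.1. Setup

The input $W$ is a uniform $2\times2$ matrix over $\mathbb F_q$, so $M=4\log_2q$. The *row prompt* picks one of the $q+1$ directions $a$ at random and reports $(a,a^\top W)$. The *column prompt* picks a direction $b$ and reports $(b,Wb)$.

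A row output and a column output both determine $a^\top Wb$. Two row outputs are independent unless their directions coincide, and the same holds for columns.

### 5.2. Results and Analysis

Table 1 is computed from equation (1) in Appendix A.

| $M$ | Shannon self | Shannon cross | TV self | TV cross | $\chi^2$ self and cross |
|---|---|---|---|---|---|
| $4\log_2q$ | $\frac{2\log_2q}{q+1}$ | $\log_2q$ | $\frac{q-1}{q^2}$ | $1-\frac1q$ | $q-1$ |
| 16 | 0.471 | 4 | 0.0586 | 0.9375 | 15 |
| 32 | 0.0623 | 8 | 0.00389 | 0.9961 | 255 |
| 64 | 0.00049 | 16 | 0.000015 | 0.99998 | 65535 |

Table 1. Scores of the row and column prompts.

On a 64-bit input, two agents using the same prompt earn less than a thousandth of a bit. Either agent raises the payment to 16 bits by switching to the other prompt, which is no more informative about the input. The $\chi^2$ score gives no such incentive, because it weights the rare coincidences heavily enough.

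## 6. Conclusions and Limitations

For the divergences most used in reference-free evaluation, agreement between prompts does not imply that either prompt is reproducible. In the ranges we cover, every ceiling comes from an integer moment of the likelihood ratio.

We have not classified all generators. In particular, for non-integer $\alpha>7/2$ we do not determine all the orders in $(\lfloor\alpha\rfloor,\alpha)$ that $\alpha$ bounds. Generators with $f(0)=\infty$, such as reverse KL, fall outside Assumption 4.2. Our prompts are worst-case channels, often on very large inputs. We ran no experiments and make no claim about how often natural prompts behave this way.

## References

Anonymous. Implementability of information elicitation mechanisms with pre-trained language models. Manuscript under review at ICML, n.d.

Bachelis, G. F. On the upper and lower majorant properties in $L^p(G)$. *Quarterly Journal of Mathematics*, 24, 1973.

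Blom, R. An optimal class of symmetric key generation systems. In *EUROCRYPT*, 1984.

Brouwer, A. E., Cohen, A. M., and Neumaier, A. *Distance-Regular Graphs*. Springer, 1989.

FitzGerald, C. H. and Horn, R. A. On fractional Hadamard powers of positive definite matrices. *Journal of Mathematical Analysis and Applications*, 61, 1977.

Green, B. and Ruzsa, I. Z. On the Hardy–Littlewood majorant problem. *Mathematical Proceedings of the Cambridge Philosophical Society*, 137, 2004.

Horn, R. A. The theory of infinitely divisible matrices and kernels. *Transactions of the American Mathematical Society*, 136, 1969.

Jakobsen, S. K. Mutual information matrices are not always positive semi-definite. *arXiv:1307.6673*, 2013.

Kong, Y. and Schoenebeck, G. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019.

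McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. In *AISTATS*, 2020.

Robertson, Z. A global characterization of $f$-divergences yielding PSD mutual-information matrices. *arXiv:2601.08929*, 2026.

Robertson, Z. and Koyejo, S. Let's measure information step-by-step: AI-based evaluation beyond vibes. *Transactions on Machine Learning Research*, 2026. arXiv:2508.05469.

Spearman, C. The proof and measurement of association between two things. *American Journal of Psychology*, 15, 1904.

Zhang, Z. and Yeung, R. W. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.

## A. Construction Details

### A.1. Operations on Prompts

**Erasure.** Let each run of prompt $i$ be kept with probability $\lambda_i$ and otherwise replaced by a blank. Then $r=1$ if either output is blank, and $r$ is unchanged otherwise. So $T_{ij}$ is multiplied by $\lambda_i\lambda_j$, for every generator.

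It follows that $f$ does not cap $h$ if some family of prompt pairs has bounded $I_f$ self-agreements and unbounded $I_h$ cross-agreement.

**Mixing.** Take $J$ systems of $m$ prompts on independent inputs, with tables $T^1,\dots,T^J$. The new prompt $i$ picks $e\in[J]$ uniformly and reports $e$ together with the output of prompt $i$ in system $e$. Since $r=1$ when the indices differ, the new table is $J^{-2}\sum_eT^e$.

**Products.** Run several systems on independent inputs and concatenate the outputs. Both $P$ and $Q$ are product measures over the systems, and the ratios $r$ multiply.

### A.2. Subspace Prompts

Let $V$ be a finite-dimensional space over $\mathbb F_q$, and let $W$ be a uniform linear functional on $V$. A *subspace prompt* draws a subspace $A$ independently of $W$ and reports $(A,W|_A)$.

Consider two outputs $(A,u)$ and $(B,v)$, and put $D=\dim(A\cap B)$. They *match* if $u=v$ on $A\cap B$. Given $A$ and $B$, the law $Q$ is uniform on all pairs $(u,v)$, and $P$ is uniform on the matching pairs. These form a fraction $q^{-D}$ of all pairs. Hence $r=q^D\mathbf 1\{\text{match}\}$ and

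$$I_f=\mathbb E\,\varphi_f(q^D).\tag{1}$$

We also use a version with *signal level* $\varepsilon$. Add to the input a coin with heads probability $\varepsilon$. On heads, the prompts act as above. On tails, each run reports $A$ with a fresh uniform functional on $A$. The marginals are unchanged, so

$$r=1-\varepsilon+\varepsilon q^D\mathbf 1\{\text{match}\}.\tag{2}$$

If $D=0$, then $r=1$. In general, for $p\ge1$,

$$\mathbb E_Q[r^p\mid D]\le1+q^{-D}(1+\varepsilon q^D)^p.\tag{3}$$

### A.3. Three Pairs of Families

In each construction, the two prompts draw uniformly from the two families. Write $[j]_q=(q^j-1)/(q-1)$.

**Rows and columns.** Let $V=\mathbb F_q^k\otimes\mathbb F_q^k$. The families are $\{a\otimes\mathbb F_q^k\}$ and $\{\mathbb F_q^k\otimes b\}$, with $a,b\ne0$. Members of different families meet in dimension 1. Distinct members of one family meet trivially. Each family has $[k]_q\ge q^{k-1}$ members, so (1) gives

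$$I_h(X;Y)=\varphi_h(q),\qquad I_f(X;X')=I_f(Y;Y')=\frac{\varphi_f(q^k)}{[k]_q}.\tag{4}$$

**Grassmann families.** Let $U=\mathbb F_q^{2k}$ with $k\ge2$, and let $V=\Lambda^kU$. A Plücker vector $\omega_S$ of a subspace $S$ is the wedge product of a basis of $S$. For subspaces $S,R\subset U$ of dimensions $k-1$ and $k+1$, put

$$A_S=\omega_S\wedge U,\qquad B_R=\Lambda^kR.$$

Both have dimension $k+1$. By duality, the two families have the same size $L$.

The nonzero vectors of $A_S$ are the Plücker vectors of the $k$-spaces containing $S$. Every $k$-vector in a $(k+1)$-space is decomposable, so the nonzero vectors of $B_R$ are the Plücker vectors of the $k$-spaces inside $R$. This determines all intersections:

- For $S\ne S'$, $\dim(A_S\cap A_{S'})$ is 1 if $\dim(S+S')=k$, and 0 otherwise.
- For $R\ne R'$, $\dim(B_R\cap B_{R'})$ is 1 if $\dim(R\cap R')=k$, and 0 otherwise.
- $\dim(A_S\cap B_R)$ is 2 if $S\subset R$, and 0 otherwise.

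Each $S$ or $R$ is incident with $[k+1]_q$ spaces of dimension $k$. Each $k$-space is incident with $[k]_q$ spaces of either kind. So each member meets $n_1$ others of its own family in dimension 1, and $n_2$ members of the other family in dimension 2, where

$$n_1=[k+1]_q([k]_q-1),\qquad n_2=\frac{[k+1]_q[k]_q}{q+1}.$$

We will use

$$q^{2k-1}\le n_1\le L,\qquad \frac{n_1}{q+1}\le n_2\le\frac{2n_1}{q+1}.\tag{5}$$

**Quadric families.** Let $V=\mathbb F_q^8$ with the quadratic form $x_1x_2+x_3x_4+x_5x_6+x_7x_8$. We use the following standard facts (Brouwer et al., 1989, §9.4). The totally singular 4-spaces form two families, each of size $L=(q+1)(q^2+1)(q^3+1)$. Exactly $q^{i(i-1)/2}\binom4i_q$ of them meet a given one in dimension $4-i$. These lie in its own family precisely when $i$ is even.

Within a family, therefore, $D\in\{0,2,4\}$. A given member has $D=4$ only with itself, and has $D=2$ with $q(q^2+1)(q^2+q+1)\le3q^5$ members. It has $D=3$ with $[4]_q\in[q^3,2q^3]$ members of the other family.

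## B. Omitted Proofs

### B.1. Proof of Theorem 4.4

**Theorem 4.4.** *Either $I_f$ has a ceiling or it is unconstrained, and not both.*

*Proof.* If $I_f$ is unconstrained, its $2\times2$ tables show that it has no ceiling. Conversely, suppose it has no ceiling. Fix a symmetric $m\times m$ matrix $G$ with entries in $(0,f_{\max})$.

*Case $f_{\max}=\infty$.* Put $J=m(m+1)/2$ and choose $s>0$ with $ms<J^2\min_iG_{ii}$.

For each $i<j$, take a system in which prompts $i$ and $j$ have self-agreements at most $s$ and cross-agreement at least $J^2G_{ij}$. Let the other prompts be blank. By erasure, make the cross-agreement exactly $J^2G_{ij}$. The sum of these tables equals $J^2G$ off the diagonal and is smaller on it.

For each $i$, add a system in which only prompt $i$ is non-blank. It copies a uniform $t$-ary input with probability $\lambda$. Its self-agreement $\lambda^2\varphi_f(t)$ can take any nonnegative value, so it can supply the missing part of the diagonal entry. Mixing the $J$ systems gives $G$.

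*Case $f_{\max}<\infty$.* Choose $q$ with $\varphi_f(q)>\max_{i,j}G_{ij}$. For each $i<j$, take an independent rows-and-columns system, giving rows to $i$ and columns to $j$. By (4) and erasure, make its cross-agreement $G_{ij}$. Also give each prompt $i$ a private uniform input in $\mathbb F_q$, which it reveals with probability $\lambda_i$.

Take the product of all these systems. This is a system of subspace prompts, with blanks represented by zero subspaces. Distinct prompts $i,j$ share only one factor, so $T_{ij}=G_{ij}$.

The entry $T_{ii}$ is continuous in $\lambda_i$ and does not depend on the other $\lambda_j$. At $\lambda_i=1$, it is at least $\varphi_f(q)>G_{ii}$. At $\lambda_i=0$, we have $\Pr(D>0)\le mq^{1-k}$, so (1) gives $T_{ii}\le mq^{1-k}f_{\max}$. This is below every $G_{ii}$ for large $k$. The intermediate value theorem completes the proof. □

### B.2. Proof of Theorem 4.5

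We first bound cross-agreement in a product from below.

**Lemma B.1.** *Suppose that, for a pair of outputs, $r$ equals a constant $\rho\ge2$ on an event of $Q$-probability $\pi>0$. If $N\pi\rho\le1$, then the product of $N$ copies satisfies*

$$I_h\ge\tfrac12N\pi\,h(\rho/2).$$

*Proof.* Let $E$ be the event that the given event occurs in at least one copy. For $0\le x\le1/N$, we have $Nx/2\le1-(1-x)^N\le Nx$. Hence $N\pi/2\le Q(E)\le N\pi$ and $P(E)\ge N\pi\rho/2$. Since $h\ge0$, Jensen's inequality gives

$$I_h\ge\mathbb E_Q[h(r)\mathbf 1_E]\ge Q(E)\,h\big(P(E)/Q(E)\big).$$

The claim follows because $h$ is nondecreasing on $[1,\infty)$. □

**Theorem 4.5.** *If $h\lesssim t^n\lesssim f$ for an integer $n\ge2$, then $f$ caps $h$. The converse holds if (1) $\liminf f(t)/t^2=0$, (2) $f(t)=o(t^3)$, or (3) $t^3\lesssim f\lesssim t^{7/2}$.*

*Proof.* **Sufficiency.** For an output $x$, put $g_x(w)=p(x\mid w)/p(x)$. Conditional independence gives $r(x,y)=\mathbb E[g_x(W)g_y(W)]$. Let $W_1,\dots,W_n$ be independent copies of the input, and put

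$$F_X=\sum_xp(x)\prod_{l=1}^ng_x(W_l),$$

with $F_Y$ defined in the same way. Then $\mathbb E_Qr_{XY}^n=\mathbb E[F_XF_Y]$, and likewise for the two replicate pairs. By Cauchy–Schwarz,

$$(\mathbb E_Qr_{XY}^n)^2\le\mathbb E_Qr_{XX'}^n\cdot\mathbb E_Qr_{YY'}^n.$$

Choose $C$ with $t^n\le C(1+f(t))$ and $h(t)\le C(1+t^n)$ for all $t\ge0$. Self-agreements at most $s$ imply $\mathbb E_Qr_{XY}^n\le C(1+s)$. This bounds $I_h(X;Y)$, which suffices if $h_{\max}=\infty$.

If $h_{\max}<\infty$, put $d(t)=h(0)+(h_{\max}-h(0))t-h(t)$. This function is concave and nonnegative on $[0,\infty)$, hence nondecreasing. Also $d(0)=0$ and $d(1)=h_{\max}$. So $d(t)\ge h_{\max}\min\{t,1\}\ge h_{\max}t/(1+t)$. Using $\mathbb E_Qr=1$ and Cauchy–Schwarz,

$$h_{\max}-I_h=\mathbb E_Qd(r)\ge h_{\max}\,\mathbb E_Q\frac r{1+r}\ge\frac{h_{\max}}{1+\mathbb E_Qr^2}.$$

The right side is bounded away from zero because $n\ge2$.

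**Necessity in case 1.** Fix $q$. Given a large $t$, choose $k$ with $q^k\le t<q^{k+1}$. By (4), the row and column prompts have self-agreements at most

$$q^{1-k}\varphi_f(q^k)\le q^2\varphi_f(t)/t.$$

The hypothesis makes this arbitrarily small for suitable $t$. The cross-agreement is $\varphi_h(q)$, so $C_{f,h}(s)\ge\varphi_h(q)$ for every $s>0$. Letting $q\to\infty$ shows that $f$ does not cap $h$.

**Necessity in case 2.** Suppose no suitable $n$ exists. By case 1, we may assume $t^2\lesssim f$. Then $\limsup h(t)/t^2=\infty$.

Use the Grassmann families with signal level $\varepsilon=1/q$. Take the product of $N=\lfloor qL/n_1\rfloor$ copies. By (5),

$$q/2\le Nn_1/L\le q,\qquad N/L\le q^{2-2k}.$$

*Self-agreement.* Consider two runs of either prompt. In one copy, $D=1$ with probability $n_1/L$, $D=k+1$ with probability $1/L$, and $D=0$ otherwise. By (3), the conditional third moments of that copy's ratio are at most $1+8/q$, $1+8q^{2k-1}$ and $1$, respectively.

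Let $F$ be the event that $D=k+1$ in some copy. Multiplying over the copies gives

$$Q(F)\le q^{2-2k},\qquad \mathbb E_Q[r^3\mathbf 1_{F^c}]\le\Big(1+\frac{8n_1}{qL}\Big)^N\le e^8,$$

$$\mathbb E_Qr^3\le\Big(1+\frac{8n_1}{qL}+\frac{8q^{2k-1}}L\Big)^N\le e^{8+8q}.$$

The last bound does not depend on $k$.

Since $f=o(t^3)$, there is a constant $C$ with $f(t)\le C(1+t^3)$. For each $\delta>0$ there is also $C_\delta$ with $f(t)\le\delta t^3+C_\delta$. Apply the first bound on $F^c$ and the second on $F$:

$$\mathbb E_Qf(r)\le C(1+e^8)+\delta e^{8+8q}+C_\delta q^{2-2k}.$$

For each $q$, take $\delta=e^{-8-8q}$ and then take $k$ large. Both self-agreements are then at most $C(1+e^8)+2$, which does not depend on $q$.

*Cross-agreement.* In one copy, consider the event that $D=2$ and the outputs match. Its $Q$-probability is $\pi=n_2/(Lq^2)$. By (2), the ratio on this event is a constant $\rho\in[q,q+1]$. From (5),

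$$N\pi\ge\frac1{2q(q+1)}\ge\frac1{3q^2},\qquad N\pi\rho\le\frac2q\le1.$$

Lemma B.1 gives

$$I_h(X;Y)\ge\frac{h(q/2)}{6q^2}.$$

This is unbounded as $q$ runs over powers of two, because $h$ is nondecreasing on $[1,\infty)$ and $\limsup h(t)/t^2=\infty$. By erasure, $f$ does not cap $h$.

**Necessity in case 3.** Suppose no suitable $n$ exists. Then $\limsup h(t)/t^3=\infty$. Use the quadric families with $\varepsilon=q^{-2}$, and take $N=\lfloor L/q^3\rfloor\ge L/(2q^3)$ copies.

For two runs of either prompt, (3) and $2^{7/2}<12$ give

$$\mathbb E_Qr^{7/2}\le\Big(1+\frac{3q^5}L\cdot\frac{12}{q^2}+\frac1L\cdot12q^3\Big)^N\le e^{48}.$$

Since $f\lesssim t^{7/2}$, the self-agreements are bounded uniformly in $q$.

For the cross pair, the event that $D=3$ and the outputs match has $\pi=[4]_q/(Lq^3)$ and $\rho\in[q,q+1]$. Thus $N\pi\ge1/(2q^3)$ and $N\pi\rho\le2(q+1)/q^3\le1$. Lemma B.1 gives

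$$I_h(X;Y)\ge\frac{h(q/2)}{4q^3},$$

which is unbounded over powers of two. By erasure, $f$ does not cap $h$.

The final assertion of the theorem follows by taking $h=f$ in case 2 and applying Theorem 4.4. □

### B.3. Proof of Theorem 4.6

**Theorem 4.6.** *If $\log f(t)/\log t\to\alpha$ for a non-integer $\alpha>1$, then $I_f$ is unconstrained.*

*Proof.* Write $Z_p=\mathbb E_Qr^p$. Put $\ell=\lfloor\alpha\rfloor+2$, so that $\binom\alpha\ell<0$.

Let $W$ be a uniform sign, and fix a small $\delta\in(0,2/\ell)$. The first prompt outputs an even $j\in\{0,\dots,\ell\}$ and the second an odd one, with

$$p(j\mid w)=2^{1-\ell}\binom\ell j\big(1+\delta(j-\ell/2)w\big).$$

These are channels, because the binomial weights of each parity have total $2^{\ell-1}$ and mean $\ell/2$. For any two runs, $r(j,j')=1+\delta^2(j-\ell/2)(j'-\ell/2)$. The binomial series gives

$$Z_\alpha(X,X')+Z_\alpha(Y,Y')-2Z_\alpha(X,Y)=\sum_{i\ge0}\binom\alpha i\delta^{2i}\Big(2^{1-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell j(j-\ell/2)^i\Big)^2.$$

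The inner sum is an $\ell$-th finite difference. It vanishes for $i<\ell$ and equals $\pm\ell!$ for $i=\ell$. The whole expression is therefore negative for small $\delta$, and so

$$Z_\alpha(X,Y)^2>Z_\alpha(X,X')\,Z_\alpha(Y,Y').$$

Take the product of this system with a copy in which the two prompts are exchanged. For every $p$, both new prompts have self value $Z_p(X,X')Z_p(Y,Y')$, and their cross value is $Z_p(X,Y)^2$. By continuity, there is $\eta\in(0,\alpha-1)$ such that the self value $u\ge1$ at order $\alpha+\eta$ is smaller than the cross value $v$ at order $\alpha-\eta$.

Choose $C$ with $t^{\alpha-\eta}-C\le f(t)\le C(1+t^{\alpha+\eta})$ for all $t\ge0$. The product of $N$ copies has self-agreements at most $2Cu^N$ and cross-agreement at least $v^N-C$.

Erase both prompts with keep probability $u^{-N/2}$. The self-agreements are now at most $2C$. The cross-agreement is at least $(v/u)^N-C$, which tends to infinity. So $I_f$ has no ceiling, and Theorem 4.4 applies. □

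### B.4. Proof of Corollary 4.7

*Proof.* Let $f_\alpha(t)=(t^\alpha-1-\alpha(t-1))/(\alpha-1)$ for $\alpha>1$, and let $f_1(t)=t\ln t-t+1$. Each has $f_{\max}=\infty$. Moreover, $R_\alpha$ is a continuous, increasing, unbounded function of $I_{f_\alpha}$ that vanishes at zero. So order $\alpha$ bounds order $\beta$ exactly when $f_\alpha$ caps $f_\beta$.

Parts 2 and 3 now follow from Theorem 4.5. That theorem also gives part 1 for integer $\alpha$, and Theorem 4.6 gives it for non-integer $\alpha$. □

### B.5. Proof of Theorem 4.8

**Theorem 4.8.** *The closure of the attainable triples $(x,y,z)=(s_1,s_2,c)/M$ is the set with $0\le x,y\le1$ and*

$$\max\{0,x+y-1\}\le z\le\tfrac14\big(1+x+y+\min\{x,y\}\big).$$

*Proof.* **The inequalities.** For any random variables $U,V,V'$, the chain rule and $I(V;V'\mid U)\ge0$ give

$$I(U;V,V')\ge I(U;V)+I(U;V')-I(V;V').\tag{6}$$

Hence $I(Y;X,X')\ge2c-s_1$, and the same holds for $Y'$. The pairs $(X,X')$ and $(Y,Y')$ are independent given $W$. Data processing and a second use of (6) give

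$$M\ge I(X,X';Y,Y')\ge4c-2s_1-s_2.$$

Exchanging the prompts gives $M\ge4c-s_1-2s_2$. Together these prove the upper bound.

Data processing also gives $s_1\le I(W;X)\le M$ and $s_2\le I(W;Y)\le M$. By (6),

$$M\ge I(W;X,Y)\ge s_1+s_2-c,$$

which proves the lower bound.

**Attainability.** Use the $2\times2$ matrix input of Section 5 with four prompts: blank, row, column, and a copy of $W$. By (1), the normalized triples have the following limits as $q\to\infty$.

| Prompts | Limit |
|---|---|
| blank, blank | $(0,0,0)$ |
| row, column | $(0,0,\frac14)$ |
| blank, copy | $(0,1,0)$ |
| row, copy | $(0,1,\frac12)$ |
| copy, copy | $(1,1,1)$ |

Exchanging the prompts adds $(1,0,0)$ and $(1,0,\frac12)$. Entropy and Shannon information add under products, so the closure contains the convex hull of these seven points.

The seven points are the values of the upper and lower bounds over the four corners of the unit square. The upper bound is affine on each of the two triangles cut by $x=y$. The lower bound is affine on each of the two triangles cut by $x+y=1$. Both graphs therefore lie in the convex hull, and so does every point between them. □
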